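# What Your Neighbors Can Compute: Trigger Recovery in Any Gaussian-Smoothed Model with an Exponent Cubic in the Trigger Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), a node can screen a received model for backdoors by reverse-engineering a trigger and asking other nodes to confirm it. The search is heuristic, and its error rates are assumed rather than proved. We study its worst-case cost for arbitrary models evaluated under Gaussian noise, and for input-independent triggers whose Euclidean norm is at most $R$ times the noise level.

We introduce Lynceus, which uses only predicted labels and finds a trigger whose success rate is within any fixed additive error of the best one. In dimension $d$, it runs in time $\mathrm{poly}(d)\exp(\tilde O(R^3))$. The power 3 is optimal under the tensor PCA hardness conjecture, even with white-box access. Recovering a pattern that *resembles* the planted trigger is harder and can require $\exp(\Omega(R^4))$ candidates. If triggers must also lie in a given convex set with an efficient projection, we obtain the power 4, which is optimal under Gap-ETH.

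Finally, $O(R^2)$ fresh validation samples, pooled over a neighborhood, turn the search into a detector with proved error rates. This holds for arbitrarily heterogeneous data, provided the success rates to be distinguished differ by a constant more than lying neighbors can fake.

## 1 Introduction

Decentralized learning trains a model over a peer-to-peer graph. Nodes alternate local training with averaging of their neighbors' models [2]. With no server to screen contributions, each node has to decide for itself which models to accept.

Backdoors make this decision difficult. A backdoored model is accurate on ordinary inputs but outputs a label chosen by the attacker when a secret trigger is applied [3]. A standard response is to search for a trigger that works [4]. Biswas et al. [1] bring this approach to DL with Argus. The neighbors of a sender each run a gradient search on a few local samples, and reject the model if their results look alike. Argus performs well in experiments, but its convergence analysis takes the detector's error rates as an assumption. An attacker who designs the model can make gradients uninformative, plant decoys, or plant many unrelated triggers.

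This leaves a basic question: *what does it cost a neighborhood to find a working trigger in every model that has one?* Some restriction is necessary, since a model can react to a single exact pattern. We evaluate the model under Gaussian noise, as in randomized smoothing [5], and bound the norm of the trigger. We assume nothing about the model or the data.

Our algorithm, Lynceus, maintains a Gaussian distribution over triggers. It repeatedly computes a quadratic polynomial that separates this distribution from an unknown optimal trigger. All these polynomials together require only $\tilde O(R^3)$ bits of information about that trigger, and the algorithm guesses those bits.

**Contributions.** For Gaussian-smoothed models, input-independent triggers of norm at most $R$, and fixed accuracy:

1. We recover a near-optimal trigger in time $\mathrm{poly}(d)\exp(\tilde O(R^3))$. Under an additional convex constraint with an efficient projection, the time is $\mathrm{poly}(d)\exp(\tilde O(R^4))$ (Theorem 4).
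2. We show that these powers are optimal under the tensor PCA conjecture and Gap-ETH, respectively (Theorem 6). Resemblance to the planted trigger requires $\exp(\Omega(R^4))$ candidates unconditionally (Proposition 1).
3. We derive a collaborative detector whose error rates hold against any sender, given a gap in success rates that exceeds the influence of lying neighbors. Its sample size does not depend on $d$ (Corollary 5).

## 2 Background and problem formulation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a random $X$, let $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $g$ denotes a standard Gaussian vector. Throughout, $R\ge1$ and $\varepsilon,\delta\in(0,1/2]$.

**Decentralized learning.** An honest node $i$ receives a classifier $f$ from a neighbor $j$. The $\Delta$ neighbors of $j$, including $i$, are its *witnesses*. We fix a candidate target label $y$; the procedure is repeated for each label. An honest witness $\ell$ draws inputs from its own distribution $\mathcal P_\ell$, restricted to labels other than $y$.

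**Backdoor attacks.** A trigger is a vector $\tau\in\mathbb R^d$, applied through a known operator $x\oplus\tau$. We choose units in which the noise has standard deviation one. The attack success rate at witness $\ell$ is
$$\mathrm{ASR}_\ell(\tau)=\mathbb P_{x\sim\mathcal P_\ell,\,g}\big[f(x\oplus(\tau+g))=y\big].$$
For additive triggers, this is the success rate against the model deployed with Gaussian input noise. The operator may also overwrite a patch or edit a latent representation. In that case, we measure success under Gaussian jitter of the trigger's parameters.

**Trigger recovery.** A *response* is any measurable $\phi:\mathbb R^d\to[0,1]$. We access it through an oracle that, given $z$, returns an independent bit of mean $\phi(z)$. One forward pass on a random validation input provides such a bit. Let
$$F(\tau)=\mathbb E\,\phi(\tau+g).$$
Admissible triggers form a nonempty closed convex subset $\mathcal K$ of the ball of radius $R$. The main case is the whole ball. A trigger $\hat\tau\in\mathcal K$ is *$\varepsilon$-optimal* if $F(\hat\tau)\ge\max_{\mathcal K}F-\varepsilon$.

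We work in real arithmetic and count an oracle call as one operation. Eigendecompositions and projections onto the convex sets we use count as $\mathrm{poly}(d)$ operations.

**Shortcomings of existing solutions.** Gradient-based searches [1, 4] have no worst-case guarantee. Without smoothing, backdoors can be cryptographically undetectable [6], and an exact version of trigger existence is $\Sigma_2^P$-complete [7]. The certified detector CBD [8] also uses Gaussian noise. It does not recover a trigger, and its guarantee requires a trigger small enough to affect the predictions on noisy clean inputs. Hwang and Seok [9] study the query complexity of recovering a working trigger with unrestricted computation.

The closest algorithms are the gradient-based dimension reductions of De, Mossel and Neeman [10] and Diakonikolas et al. [11]. They are relevant because $F(\tau)$ is the Gaussian correlation of $\phi$ with the one-dimensional function $e^{\langle\tau,z\rangle-\|\tau\|^2/2}$. However, this function can have $L^2$ norm $e^{R^2/2}$. The reduced dimension is then exponential in $R^2$, and searching it takes doubly exponential time.

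**Borrowed techniques.** Our simulator adapts the median mechanism of Roth and Roughgarden [12] and Aaronson's method of compressing advice [13]. The interpolation identity comes from the generator approach to Stein's method [14]. Our quartic bounds parallel the mean-field results of Eldan [15] and of Jain, Koehler and Risteski [16], and the quartic lower bound uses the birthday scaling of [17]. Reweighting followed by second-moment rounding appears in Barak, Kothari and Steurer [18]. To our knowledge, the two-query construction that yields the cubic exponent is new.

## 3 Design of Lynceus

### 3.1 System and threat model

The sender may choose $f$ arbitrarily, knowing the protocol and all data distributions. At most a fraction $\alpha$ of the witnesses are attackers, and they may answer arbitrarily. As in [1], node $i$ can contact the other witnesses. It forwards its copy of $f$, so that all honest witnesses inspect the same model. Each honest witness draws $N/\Delta$ independent validation samples after $f$ has been sent.

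### 3.2 Lynceus workflow

Lynceus has three components: *(i)* a simulator that answers queries about an unknown optimal trigger $\tau^*$, *(ii)* a search driven by these answers, and *(iii)* collaborative verification of the candidates.

**Resemblance is too expensive.** Argus relies on recovered triggers being similar to the planted one. An attacker can make this goal strictly harder than finding a trigger that works.

**Proposition 1.** *For all large $R$, there is a response in dimension $d=\lfloor R^4/1000\rfloor$ with $F(0)\le0.01$ and $F(\tau)\ge0.99$ whenever $\|\tau\|=R$. Let the attacker choose $\tau^*$ uniformly on this sphere. If a list of $L$ vectors computed from the response contains one at cosine at least $1/2$ from $\tau^*$, with probability at least $1/2$, then $L\ge e^{d/8}/2$.*

The proof is in Appendix D. In this example, a Gaussian distribution describes the triggers well although no short list covers them. We therefore search over Gaussians.

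#### 3.2.1 Simulating queries about the trigger

Fix a precision $t\ge2$ and a positive integer $p$, and let $U\sim\mathcal N(\tau^*,I/t)$. A *query* is a pair $(a,\rho)$, where $a$ is a randomized map from $\mathbb R^d$ to a Euclidean space and $\rho>0$. Its *value* is $a^*=\mathbb E\,a(U)$. The query is *valid* if
$$\|a(U)-a^*\|_p\le\rho\qquad\text{and}\qquad\|a^*\|\le e^p\rho.$$
An answer is *correct* if it lies within $24\sqrt p\,\rho$ of $a^*$.

Let $Q$ bound the number of queries, and put $B=\lceil8tR^2\rceil+32$. The simulator first guesses a *script*. This is a uniformly random list of fewer than $B$ pairs $(n,k)$, where $n\le Q$ is a query index and $k$ is an integer with $|k|\le3\sqrt p\,e^p+1$. The simulator also keeps a list of tests on points $u\in\mathbb R^d$, initially empty. It handles the $n$-th query $(a,\rho)$ as follows.

1. For each pair $(n,k)$ in the script, in order, draw a standard Gaussian vector $\xi$ and add the test
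$$|\langle\xi,a(u)\rangle-k\rho|\le4\sqrt p\,\rho.$$
2. Draw $u\sim\mathcal N(0,I/t)$ until it passes all tests, giving up after $\lceil8pe^{tR^2}\rceil$ draws. Record $a(u)$. Do this $8p+1$ times.
3. Return a recorded value that lies within $16\sqrt p\,\rho$ of more than half of the recorded values.

Every evaluation of a map uses fresh randomness. If step 2 or step 3 fails, the current trial of the search is abandoned.

#### 3.2.2 Trigger search

The search keeps a matrix in the convex set
$$\mathcal Z=\left\{\begin{pmatrix}1&m^\top\\ m&\Sigma+mm^\top\end{pmatrix}:\ \Sigma\succeq0,\ \|m\|^2+\operatorname{tr}\Sigma\le R^2\right\}.$$
Equivalently, $\mathcal Z$ consists of the positive semidefinite matrices with top-left entry 1 and trace at most $1+R^2$. Each is the moment matrix of a Gaussian $\nu=\mathcal N(m,\Sigma)$.

Given $\nu$, let $\zeta\sim\mathcal N(0,\Sigma)$ and define the averaged gradient
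$$b(\tau)=\int_0^1\mathbb E\,\nabla F\big(m+s(\tau-m)+\sqrt{1-s^2}\,\zeta\big)\,ds.$$
Together with its Jacobian $Db$, it satisfies
$$F(\tau)-\mathbb E_\nu F=\langle\tau-m,b(\tau)\rangle-\langle\Sigma,Db(\tau)\rangle.\tag{1}$$
Appendix B.1 proves (1). It also constructs Monte Carlo maps $\hat b$ and $\hat J$, computable from the oracle, whose values as queries are $b(\tau^*)$ and $Db(\tau^*)$.

**Algorithm 1: one trial over the ball.** Start a new simulator, and let $Z\in\mathcal Z$ have $m=0$ and $\Sigma=0$. Repeat $T$ times:

1. Let $\nu=\mathcal N(m,\Sigma)$ have moment matrix $Z$. Draw a point from $\nu$ and output its projection onto the ball as a candidate.
2. If $\|\Sigma\|_{\rm op}>\varepsilon^2/16$, let $h$ be a top unit eigenvector of $\Sigma$. Obtain an answer $c$ to the query $(u\mapsto\langle h,u-m\rangle,\rho_1)$, and set
$$q(z)=h^\top\Sigma h+c^2-(\langle h,z-m\rangle-c)^2.$$
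3. Otherwise, obtain an answer $H_0$ to $(\hat J,\rho_1)$. Put $H=H_0-\omega\Sigma/\|\Sigma\|$. Obtain an answer $w$ to $(u\mapsto\hat b(u)-H(u-m),\rho_2)$, and set
$$q(z)=\langle w,z-m\rangle+(z-m)^\top H(z-m)-\langle\Sigma,H\rangle.$$
4. Write $q(z)=(1,z)^\top A(1,z)$ with $A$ symmetric. Replace $Z$ by the projection of $Z+\eta A/\|A\|$ onto $\mathcal Z$.

Here $0/\|0\|$ means $0$.

Step 3 is the source of the cubic exponent. Simulating precision $t$ costs about $tR^2$ guessed bits, and (1) needs $b(\tau^*)$ to accuracy about $1/R$. A direct query has error about $t^{-1/2}$, which forces $t\approx R^2$. Subtracting an estimated linear part lowers the error to about $1/t$, so $t\approx R$ suffices. The subtracted part contributes a quadratic function of $\tau^*$ to (1), and quadratic functions are linear on $\mathcal Z$.

**General convex sets.** A Gaussian sample may lie far from a general $\mathcal K$, so we keep $\Sigma=0$. Starting from any $m\in\mathcal K$, each of the $T$ iterations outputs $m$ and obtains an answer $w$ to $(\hat b,\rho_1)$. It then replaces $m$ by the projection of $m+\eta w/\|w\|$ onto $\mathcal K$.

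#### 3.2.3 Collaborative verification

Node $i$ runs the search, with accuracy $\varepsilon/4$ and failure probability $\delta/3$, for every nonempty subset of the witnesses. An oracle call at $z$ goes to a random member of the subset. That member picks a random validation input $x$ and reports whether $f(x\oplus z)=y$.

Each witness then estimates the success rate of every candidate on its validation set, to accuracy $\varepsilon/4$. A candidate's *score* is the mean of the $\Delta$ reports. Missing reports and reports outside $[0,1]$ count as zero. Node $i$ rejects $f$ if some score reaches a threshold $\gamma$.

### 3.3 Setting the hyperparameters

| Admissible set | $\omega^2$ | $\eta$ | $T$ |
|---|---|---|---|
| Ball | $\min\{\varepsilon/(16R),\ \varepsilon^2/32\}$ | $\varepsilon^2/(544R^2)$ | $\lfloor3R^4/\eta^2\rfloor+1$ |
| General convex | $\varepsilon^2/(16R^2)$ | $\varepsilon/4$ | $\lfloor4R^2/\eta^2\rfloor+1$ |

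In both cases, set
$$Q=2T,\qquad t=(120p/\omega)^2,\qquad\rho_1=5\sqrt{p/t},\qquad\rho_2=7\omega\sqrt{p/t}.$$
Here $p$ is the least positive integer with $e^p\ge\max\{10(Q+B),\,5Rt\}$. Since $Q$ and $1/\omega$ are polynomial in $R/\varepsilon$, we have $p=O(\log(R/\varepsilon))$.

## 4 Recovery and detection analysis

We first bound the cost of simulation (Proposition 2), then show that correct answers yield separating polynomials (Proposition 3). Together they give the recovery guarantee (Theorem 4), from which we derive the error rates of the detector (Corollary 5). The proofs are in Appendices A to C.

### 4.1 Recovery guarantees

**Proposition 2 (Simulation).** *Let $\|\tau^*\|\le R$, $t\ge2$ and $e^p\ge10(Q+B)$. Consider at most $Q$ adaptively chosen queries, each valid whenever all earlier answers are correct. The simulator evaluates the maps $\exp(O(tR^2+p))$ times and answers every query correctly with probability at least $\exp(-O(ptR^2))$.*

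The number of queries enters the exponent only through its logarithm, and the dimension of the answers does not enter at all.

**Proposition 3 (Separation).** *Let $\|\tau^*\|\le R$. Every query of Algorithm 1 is valid if the earlier answers are correct. If the answers in an iteration are correct, then $\mathbb E_\nu q=0$ and $\|A\|\le17R^2$. Moreover, either $q(\tau^*)\ge\varepsilon^2/32$, or*
$$\|\Sigma\|_{\rm op}\le\varepsilon^2/16\quad\text{and}\quad\mathbb E_\nu F\ge F(\tau^*)-\varepsilon/2.\tag{2}$$

**Theorem 4 (Trigger recovery).** *For every response $\phi$, independent trials of the search produce a list of admissible triggers that contains an $\varepsilon$-optimal one with probability at least $1-\delta$.*

*(i) If $\mathcal K$ is the ball of radius $R$, the running time is*
$$\mathrm{poly}(d)\,\log\frac1\delta\cdot\exp\left(O\left(\Big(\frac{R^3}{\varepsilon}+\frac{R^2}{\varepsilon^2}\Big)\log^3\frac R\varepsilon\right)\right).$$

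*(ii) If $\mathcal K$ is any closed convex subset of that ball with an efficient projection, the running time is*
$$\mathrm{poly}(d)\,\log\frac1\delta\cdot\exp\left(O\left(\frac{R^4}{\varepsilon^2}\log^3\frac R\varepsilon\right)\right).$$

**Remark.** Estimating $F$ at each candidate by sampling selects a single $2\varepsilon$-optimal trigger. For fixed $\varepsilon$, the time in (i) is polynomial in $d$ up to $R=(\log d)^{1/3}/\log\log d$. It is subexponential in $d$ up to $R=d^{1/3-c}$, for any $c>0$.

**Remark.** Take a single input $x$ and $\phi(z)=\mathbb 1[f(x+z)\ne y]$. Theorem 4 then approximates the smallest smoothed probability of class $y$ over a ball around $x$, for any classifier. The certificate of [5] only bounds this quantity from below.

### 4.2 Detection guarantees

Let $\bar A(\tau)$ be the mean of $\mathrm{ASR}_\ell(\tau)$ over the honest witnesses, and let $A^*=\max_{\mathcal K}\bar A$.

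**Corollary 5 (Collaborative detection).** *In the setting of Section 3.1, suppose that*
$$N\ge\frac{4R^2+8\ln(6/\delta)}{\varepsilon^2}.$$
*For every model $f$ and every behavior of the attacker witnesses, with probability at least $1-\delta$:*

- *node $i$ rejects $f$ if $(1-\alpha)A^*\ge\gamma+\varepsilon$;*
- *node $i$ accepts $f$ if $(1-\alpha)A^*+\alpha\le\gamma-\varepsilon$.*

*The running time is that of Theorem 4 multiplied by $2^{O(\Delta)}\log(1/\delta)$.*

**Remark.** Consider three witnesses, as in the default topology of [1], one of which may lie. With $\gamma=0.55$ and $\varepsilon=0.05$, the detector rejects when $A^*\ge0.9$ and accepts when $A^*\le0.25$.

## 5 Lower bounds

We now ask whether the powers 3 and 4 can be lowered. We use two established hardness hypotheses.

**Tensor PCA conjecture.** Let $W$ be a $k\times k\times k$ tensor of independent standard Gaussians, and let $v$ be a uniform unit vector. For all constants $C,c>0$, no randomized algorithm running in time $\exp(k^{1-c})$ distinguishes $W$ from $W+C\sqrt k\,v^{\otimes3}$ with error probability $o(1)$. The model is from [19], and this running time is predicted by low-degree lower bounds [20].

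**Gap-ETH** [21, 22]. For some constant $c>0$, no randomized algorithm running in time $2^{ck}$ distinguishes satisfiable 3-CNF formulas with $k$ variables and $O(k)$ clauses from those in which every assignment violates a fraction $c$ of the clauses.

The *gap problem* is to distinguish $\max_{\mathcal K}F\ge0.99$ from $\max_{\mathcal K}F\le0.01$, with probability at least $2/3$. Any recovery algorithm with accuracy $1/4$ solves it.

**Theorem 6 (Optimality of the exponents).** *The following hold even if $\phi$ is given explicitly as the threshold of a polynomial of degree at most three.*

*(i) Under the tensor PCA conjecture, the gap problem for balls cannot be solved in time $\mathrm{poly}(d)\exp(R^{3-c})$ for any $c>0$.*

*(ii) Under Gap-ETH, the gap problem for boxes $[-a,a]^d$, with $R=a\sqrt d$, cannot be solved in time $\mathrm{poly}(d)\exp(o(R^4))$.*

Under Gap-ETH, enforcing a per-pixel bound on the recovered trigger is therefore harder than searching the larger enclosing ball.

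## 6 Conclusions

For any Gaussian-smoothed model and any fixed accuracy, a near-optimal trigger of norm at most $R$ can be found in time $\mathrm{poly}(d)\exp(\tilde O(R^3))$. The power 3 is conditionally optimal. Neighbors can then verify a candidate by testing whether it works on their data, with a sample size independent of the dimension.

**Limitations and future work.** These are complexity results. The constants are large, and the communication is exponential in the same way as the running time. For a small, high-contrast patch, exhaustive search is faster. The guarantees do not cover input-dependent triggers or triggers that noise destroys.

The detector also judges one model at a time. It rejects an honest model that happens to have a strong trigger, and it does not certify the average of accepted models. Finally, it remains open to base the cubic lower bound on a worst-case hypothesis.

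## A Proof of Proposition 2

We analyze a *guided* run, in which a guide who knows $\tau^*$ writes the script as the run proceeds. We then bound the probability of guessing that script.

At any moment, let $\pi(u)$ be the probability that $u$ passes all current tests. Put
$$W_0=\mathbb E_{u\sim\mathcal N(0,I/t)}\,\pi(u),\qquad W_*=\mathbb E\,\pi(U).$$
Both start at 1. The likelihood ratio of $\mathcal N(\tau^*,I/t)$ to $\mathcal N(0,I/t)$ has second moment $e^{t\|\tau^*\|^2}$. Since $\pi^2\le\pi$, Cauchy–Schwarz gives $W_*^2\le e^{tR^2}W_0$. Hence
$$W_*\ge\tfrac12\quad\Longrightarrow\quad W_0\ge\tfrac14e^{-tR^2}.\tag{3}$$
Let $\mu$ be the law of a draw from $\mathcal N(0,I/t)$ conditioned on passing the tests.

**The guide.** For the current query, call a vector *far* if its distance from $a^*$ exceeds $8\sqrt p\,\rho$. As long as $a(u)$ is far with probability more than $1/4$ for $u\sim\mu$, the guide adds a test. After seeing $\xi$, it takes $k$ to be a nearest integer to $\langle\xi,a^*\rangle/\rho$. When the probability is at most $1/4$, it lets the simulator answer.

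We stop the guided run at the first of five failures:

- (a) $W_*$ falls below $1/2$;
- (b) an integer $k$ is outside the allowed range;
- (c) the $B$-th test is added while $W_*$ remains at least $1/2$;
- (d) rejection sampling gives up;
- (e) step 3 does not return a correct answer.

All queries are valid until the run stops.

**Failure (a).** If $U$ fails a new test, then
$$|\langle\xi,a(U)-a^*\rangle|>(4\sqrt p-\tfrac12)\rho\ge e\sqrt p\,\rho.$$
Over $\xi$, $U$ and the randomness of $a$, the left side has $L^p$ norm at most $\sqrt p\,\rho$. By Markov's inequality, each test lowers $W_*$ by at most $e^{-p}$ in conditional expectation. There are at most $B$ tests, so (a) has probability at most $2Be^{-p}$.

**Failure (b).** Since $\|a^*\|\le e^p\rho$, this requires a standard Gaussian to exceed $3\sqrt p$ in absolute value. Its total probability is at most $Be^{-p}$.

**Failure (c).** A new test multiplies $W_0$ by the probability that $u\sim\mu$ passes it. Passing implies
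$$|\langle\xi,a(u)-a^*\rangle|\le4.5\sqrt p\,\rho.$$
For a fixed far value $a(u)$, this has probability at most $\sqrt{2/\pi}\cdot4.5/8<1/2$ over $\xi$. Far values have probability more than $1/4$, so the expected multiplier is at most $7/8$.

Thus $W_0\cdot(8/7)^{\text{number of tests}}$ is a nonnegative supermartingale. By (3), Markov's inequality and $(7/8)^8<1/e$, failure (c) has probability at most
$$4e^{tR^2}(7/8)^B\le4e^{-4}.$$

**Failure (d).** By (3), each attempt to obtain a passing point gives up with probability at most $e^{-2p}$. The hypothesis implies $p\ge4$, so $8p+1\le e^p$. The total probability is at most $Qe^{-p}$.

**Failure (e).** The recorded values are independent, and each is far with probability at most $1/4$. By Hoeffding's inequality, more than half are not far, except with probability $e^{-p}$. In that case, every value that is not far qualifies in step 3.

Any qualifying value is within $16\sqrt p\,\rho$ of a value that is not far, because two majorities intersect. It is therefore correct. The total probability of (e) is at most $Qe^{-p}$.

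**Guessing the script.** The failure probabilities sum to at most $3(B+Q)e^{-p}+4e^{-4}<1/2$. The number of scripts is at most
$$\big(Q(6\sqrt p\,e^p+3)+1\big)^B=\exp(O(ptR^2)).$$
Fix all randomness other than the script. If the guided run succeeds, its decisions form one of these scripts, and the simulator reproduces the run when it guesses that script. This proves the probability bound.

Finally, the number of evaluations is at most $Q(8p+1)\lceil8pe^{tR^2}\rceil(B+1)=\exp(O(tR^2+p))$. ∎

## B Proofs of Proposition 3 and Theorem 4

### B.1 Auxiliary lemmas

For $r>0$, let $\phi_r(z)=\mathbb E\,\phi(z+rg)$, so that $F=\phi_1$.

**Lemma 7.** *For every $n\ge1$ and every $z$, $\|\nabla^n\phi_r(z)\|\le\sqrt{n!}/(2r^n)$. In particular, $F$ is $1/2$-Lipschitz.*

*Proof.* Differentiating the Gaussian density gives
$$\nabla^n\phi_r(z)=r^{-n}\,\mathbb E\big[(\phi(z+rg)-\tfrac12)\,\mathrm{He}_n(g)\big],$$
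where $\mathrm{He}_n$ is the $n$-th Hermite tensor, which has mean zero. Every symmetric tensor $S$ of norm one satisfies $\mathbb E\langle S,\mathrm{He}_n(g)\rangle^2=n!$. Apply Cauchy–Schwarz and maximize over $S$. ∎

**Lemma 8.** *Let $a$ be a smooth Lipschitz map into a Euclidean space. For $p\ge2$,*
$$\|a(U)-\mathbb E\,a(U)\|_p\le2\sqrt{p/t}\,\|Da(U)\|_p.$$

*Proof.* Pisier's inequality [23, Theorem 2.2] bounds the left side by $\frac{\pi}{2\sqrt t}\|Da(U)g'\|_p$, where $g'$ is an independent standard Gaussian vector. For a fixed matrix $M$ with singular values $\lambda_n$, the triangle inequality in $L^{p/2}$ gives
$$\|Mg'\|_p^2\le\sum_n\lambda_n^2\|g'_n\|_p^2\le p\|M\|^2.$$
Apply this conditionally on $U$. ∎

**Proof of (1).** Put $z_s=m+s(\tau-m)+\sqrt{1-s^2}\,\zeta$. For $s<1$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(z_s)=\mathbb E\langle\tau-m,\nabla F(z_s)\rangle-s\,\mathbb E\langle\Sigma,\nabla^2F(z_s)\rangle.$$
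Integrate over $[0,1]$ and use $Db(\tau)=\int_0^1s\,\mathbb E\nabla^2F(z_s)\,ds$. ∎

**The maps $\hat b$ and $\hat J$.** Let $r_s=\sqrt{1-s^2/t}\ge1/\sqrt2$, and define
$$\tilde b(u)=\int_0^1\mathbb E\,\nabla\phi_{r_s}\big(m+s(u-m)+\sqrt{1-s^2}\,\zeta\big)\,ds.$$
The noise in $U$ supplies the missing variance $s^2/t$. Therefore
$$\mathbb E\,\tilde b(U)=b(\tau^*),\qquad\mathbb E\,D\tilde b(U)=Db(\tau^*).$$
Lemma 7, together with $\int_0^1s\,ds=1/2$ and $\int_0^1s^2\,ds=1/3$, gives
$$\|\tilde b\|\le1,\qquad\|D\tilde b\|\le1,\qquad\|D^2\tilde b\|\le2.\tag{4}$$
Applying Lemma 8 to $D\tilde b$ yields
$$\|D\tilde b(U)-Db(\tau^*)\|_p\le4\sqrt{p/t}.\tag{5}$$

To estimate these functions at $u$, draw $s$ uniformly from $[0,1]$, and draw $\zeta$ and $g$. Obtain an oracle bit $\chi$ at the point $m+s(u-m)+\sqrt{1-s^2}\,\zeta+r_sg$. Then
$$\chi g/r_s\qquad\text{and}\qquad s\chi(gg^\top-I)/r_s^2$$
have means $\tilde b(u)$ and $D\tilde b(u)$, and $L^p$ norms at most $4pd$.

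Let $\hat b(u)$ and $\hat J(u)$ be averages of $M$ independent copies. By symmetrization and Khintchine's inequality, their $L^p$ errors are $O(p^{3/2}d/\sqrt M)$. We choose $M=O(p^3d^2t^2)$ so that both errors are at most $1/t$, for every $u$. The matrix $\hat J(u)$ is always symmetric, and hence so are $H_0$ and $H$.

### B.2 Proof of Proposition 3

Put $v=\tau^*-m$, so that $\|v\|\le2R$. Both tolerances are at least $1/t$, and every query value below has norm at most $5R$. Since $e^p\ge5Rt$, the condition $\|a^*\|\le e^p\rho$ always holds. A correct answer has error at most $\omega$ for tolerance $\rho_1$, and at most $1.4\,\omega^2$ for tolerance $\rho_2$.

**Case 1: $\|\Sigma\|_{\rm op}>\varepsilon^2/16$.** The query has value $\langle h,v\rangle$ and $L^p$ deviation at most $\sqrt{p/t}$, so it is valid. Since
$$\mathbb E_\nu(\langle h,z-m\rangle-c)^2=h^\top\Sigma h+c^2,$$
we have $\mathbb E_\nu q=0$. A correct answer gives
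$$q(\tau^*)\ge\varepsilon^2/16-\omega^2\ge\varepsilon^2/32.$$

Also, $|c|\le3R$ and $|c+\langle h,m\rangle|\le4R$. The top-left entry of $A$ is thus at most $16R^2$ in absolute value. Each off-diagonal block has norm at most $4R$, and the last block is $-hh^\top$. Hence $\|A\|\le17R^2$.

**Case 2: $\|\Sigma\|_{\rm op}\le\varepsilon^2/16$.** By (5), the first query has deviation at most $4\sqrt{p/t}+1/t\le\rho_1$, so it is valid. A correct answer satisfies $\|H_0-Db(\tau^*)\|\le\omega$. The definition of $H$ then gives
$$\langle\Sigma,H\rangle\le\langle\Sigma,Db(\tau^*)\rangle,\qquad\|H-Db(\tau^*)\|\le2\omega,\qquad\|H\|\le2.\tag{6}$$

The second query has value $b(\tau^*)-Hv$, of norm at most $5R$. The matrix $H$ is fixed when this query is asked. By (5) and (6), the Jacobian of $u\mapsto\tilde b(u)-H(u-m)$ satisfies
$$\|D\tilde b(U)-H\|_p\le4\sqrt{p/t}+2\omega\le3\omega.$$
Lemma 8 bounds the deviation of the query by $6\omega\sqrt{p/t}+1/t\le\rho_2$. It is therefore valid, and a correct answer satisfies
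$$\|w+Hv-b(\tau^*)\|\le2\omega^2.\tag{7}$$

Clearly $\mathbb E_\nu q=0$. Combining (1), (6) and (7),
$$\begin{aligned}
F(\tau^*)-\mathbb E_\nu F&=\langle v,b(\tau^*)\rangle-\langle\Sigma,Db(\tau^*)\rangle\\
&\le\langle v,w+Hv\rangle+4R\omega^2-\langle\Sigma,H\rangle\\
&\le q(\tau^*)+\varepsilon/4.
\end{aligned}$$
If (2) fails, the left side exceeds $\varepsilon/2$. Then $q(\tau^*)\ge\varepsilon/4\ge\varepsilon^2/32$.

Finally, $\|w\|\le6R$. The top-left entry of $A$ has absolute value at most $6R^2+2(\|m\|^2+\operatorname{tr}\Sigma)\le8R^2$. The off-diagonal block $w/2-Hm$ has norm at most $5R$, and the last block is $H$. Again $\|A\|\le17R^2$. ∎

### B.3 Proof of Theorem 4

Let $\tau^*$ maximize $F$ on $\mathcal K$.

**Part (i).** By Propositions 2 and 3, all answers in a trial are correct with probability at least $\exp(-O(ptR^2))$. Condition on this event.

Let $Z^*=(1,\tau^*)(1,\tau^*)^\top\in\mathcal Z$. In an iteration where (2) fails,
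$$\Big\langle\frac A{\|A\|},Z^*-Z\Big\rangle=\frac{q(\tau^*)-\mathbb E_\nu q}{\|A\|}\ge\frac{\varepsilon^2}{32\cdot17R^2}=\eta.$$
Projection onto $\mathcal Z$ does not increase the distance to $Z^*$. The update therefore lowers $\|Z-Z^*\|^2$ by at least $\eta^2$. This quantity starts at no more than $2R^2+R^4\le3R^4$, so one of the $T$ iterations satisfies (2).

Let $z\sim\nu$ be the point drawn in the first such iteration, and let $\hat\tau$ be its projection. These draws do not affect the rest of the run, so the conditioning does not change their law. We have $\mathbb E\|z\|\le R$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|z\|\le\|\Sigma\|_{\rm op}$. Hence
$$\mathbb E\|z-\hat\tau\|=\mathbb E(\|z\|-R)_+\le\varepsilon/4.$$
By (2) and Lemma 7, $\mathbb E[F(\tau^*)-F(\hat\tau)]\le5\varepsilon/8$. This difference is nonnegative, so Markov's inequality shows that $\hat\tau$ is $\varepsilon$-optimal with probability at least $3/8$.

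Thus $\exp(O(ptR^2))\log(1/\delta)$ trials suffice. Each costs $\mathrm{poly}(d)\exp(O(tR^2+p))$ operations. The bound follows from $ptR^2=O(p^3R^2/\omega^2)$.

**Part (ii).** By (4) and Lemma 8, the query $(\hat b,\rho_1)$ is valid. A correct answer satisfies $\|w-b(\tau^*)\|\le\omega$ and $\|w\|\le2$. If $m$ is not $\varepsilon$-optimal, identity (1) with $\Sigma=0$ gives
$$\langle w,\tau^*-m\rangle\ge\varepsilon-2R\omega=\varepsilon/2.$$
The update then lowers $\|m-\tau^*\|^2$ by at least $\eta^2$. This quantity starts at no more than $4R^2$, so some iterate is $\varepsilon$-optimal. Proposition 2 and repetition conclude as in part (i). ∎

## C Proof of Corollary 5

Let $\alpha'\le\alpha$ be the actual fraction of attacker witnesses. Let $\phi$ be the response defined by the validation sets of the honest witnesses. We first compare $F$ with $\bar A$ by a standard PAC-Bayes argument [24].

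Put $D(z)=(1-\alpha')(\phi(z)-\mathbb E\phi(z))$, where the expectation is over the validation samples. For fixed $z$, this is a sum of at most $N$ independent centered variables, each in an interval of length $1/N$. Hoeffding's lemma gives $\mathbb Ee^{\pm\lambda D(z)}\le e^{\lambda^2/(8N)}$.

Fix $\lambda>0$. By Markov's inequality, with probability at least $1-\delta/3$, both signs satisfy
$$\mathbb E_g\,e^{\pm\lambda D(g)}\le(6/\delta)\,e^{\lambda^2/(8N)}.$$
The relative entropy of $\mathcal N(\tau,I)$ with respect to $\mathcal N(0,I)$ is $\|\tau\|^2/2$. The variational formula for relative entropy therefore gives, for all $\tau\in\mathcal K$ at once,
$$(1-\alpha')|F(\tau)-\bar A(\tau)|=|\mathbb E_gD(\tau+g)|\le\frac{R^2/2+\ln(6/\delta)}\lambda+\frac\lambda{8N}.$$
For $\lambda=N\varepsilon$, the right side is at most $\varepsilon/4$.

The subset consisting of all honest witnesses implements the oracle for $\phi$. With probability at least $1-\delta/3$, its search returns a candidate $\hat\tau$ with $F(\hat\tau)\ge\max_{\mathcal K}F-\varepsilon/4$. The searches for the other subsets obey the same time bound and return only admissible triggers.

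If there are $L$ candidates, $O(\varepsilon^{-2}\log(\Delta L/\delta))$ forward passes per report make all honest reports accurate with probability at least $1-\delta/3$. The score of every candidate $\tau$ then lies in
$$\big[(1-\alpha')F(\tau)-\varepsilon/4,\ \ (1-\alpha')F(\tau)+\alpha'+\varepsilon/4\big].$$

On these three events, the score of $\hat\tau$ is at least $(1-\alpha)A^*-3\varepsilon/4$. Every score is at most
$$(1-\alpha')A^*+\alpha'+\varepsilon/2\le(1-\alpha)A^*+\alpha+\varepsilon/2.$$
Both claims follow. ∎

## D Proofs of the lower bounds

### D.1 Proof of Proposition 1

Take $\phi(z)=\mathbb 1[\|z\|^2>d+R^2/2]$. The variable $\|\tau+g\|^2$ has mean $d+\|\tau\|^2$ and variance $2d+4\|\tau\|^2$. Chebyshev's inequality bounds both $F(0)$ and, for $\|\tau\|=R$, $1-F(\tau)$ by $0.008+16/R^2$. This is at most $0.01$ for large $R$.

The response does not depend on $\tau^*$. A fixed vector has cosine at least $1/2$ with a uniform direction with probability at most $e^{-d/8}$, by the standard bound on spherical caps. A union bound over the list concludes. ∎

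### D.2 Proof of Theorem 6

**Part (i).** For a tensor $S$, let $\|S\|_{\rm inj}$ be the maximum of its trilinear form over unit vectors. This is at most twice the maximum over a $1/6$-net in each argument, and the sphere has such a net of size $13^k$. Thus
$$\mathbb P\big(\|W\|_{\rm inj}>8\sqrt k\big)\le2\cdot13^{3k}e^{-8k}=o(1).$$

Let $S$ be the observed tensor. Under either hypothesis, with probability $1-o(1)$, we have $\|W\|_{\rm inj}\le8\sqrt k$ and $\|S\|^2\le2k^3$. Assume these bounds. Take $C=56$, $d=3k$ and $R=\sqrt3\,k^{1/3}$, and define
$$\phi(z_1,z_2,z_3)=\mathbb 1\big[S(z_1,z_2,z_3)>28k^{3/2}\big].$$

For $\|\tau\|\le R$, expand $S(\tau_1+g_1,\tau_2+g_2,\tau_3+g_3)$ into its eight orthogonal terms. Its mean is $S(\tau_1,\tau_2,\tau_3)$. For large $k$, its variance is at most
$$\|S\|^2+3kR^2\|S\|_{\rm inj}^2+3R^4\|S\|_{\rm inj}^2\le2k^3+O(k^{8/3})\le4k^3.$$

The AM–GM inequality gives $\|\tau_1\|\|\tau_2\|\|\tau_3\|\le k$. Without a spike, every mean is therefore at most $8k^{3/2}$. With a spike, the trigger $k^{1/3}(v,v,v)$ has mean at least $48k^{3/2}$. Both are at least ten standard deviations from the threshold, so Chebyshev's inequality yields an instance of the gap problem.

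An algorithm with running time $\mathrm{poly}(d)\exp(R^{3-c})$, repeated $k$ times, would distinguish the two hypotheses in time $\exp(k^{1-\Omega(1)})$ with error $o(1)$. This contradicts the conjecture.

**Part (ii).** Gap-ETH and the linear-size gap-preserving reductions of [25] give constants $D\ge1$ and $\beta>0$ with the following property. Given a graph $(V,E)$ with $k$ vertices and maximum degree at most $D$, and a number $L$, no randomized algorithm running in time $2^{o(k)}$ distinguishes a maximum cut of at least $L$ from one of at most $L-\beta k$.

Let $d=k$ and $a^2=15D/(\beta\sqrt k)$, and define
$$P(z)=-\sum_{\{u,v\}\in E}z_uz_v,\qquad\phi(z)=\mathbb 1\big[P(z)>a^2(2L-|E|-\beta k)\big].$$
The polynomial $P$ is multilinear. Its maximum over $[-a,a]^k$ is therefore attained at a vertex and equals $a^2(2\,\mathrm{maxcut}-|E|)$. In the two cases, this maximum lies at least $a^2\beta k=15D\sqrt k$ above or below the threshold.

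For $\tau$ in the box and large $k$, the variable $P(\tau+g)$ has mean $P(\tau)$ and variance at most
$$|E|+D^2\|\tau\|^2\le2D^2k.$$
Chebyshev's inequality again yields an instance of the gap problem. Since $R^4=a^4k^2=O(k)$, a running time of $\mathrm{poly}(d)\exp(o(R^4))$ would contradict Gap-ETH. ∎
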